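# Hidden Convexity of Semi-Analytic Resampling in Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate message passing with resampling (AMPR) replaces the repeated fits of a bootstrapped Lasso by one system of self-consistent equations. The system is derived for large random designs, but it is run on fixed datasets. We ask what it computes there. We allow any nonzero response and any finite design that does not split into independent blocks. The resampling weights must have a finite third moment and vanish with probability strictly between zero and one, and the penalty coefficients must be bounded and bounded away from zero. Under these conditions AMPR has exactly one fixed point, which is the minimizer of an explicit convex program. Damping in the variables of this program, with a line search, converges geometrically from every feasible starting point. For the original damping, with all variances updated, local stability is governed by a single critical factor and can be lost only through the eigenvalue $-1$. We bound this factor from both sides by means of a weighted correlation matrix of the covariates. Its worst-case order is $1/N$ for $N$ covariates.

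**Keywords:** bootstrap method, Lasso, stability selection, message passing algorithm, convex optimization

## 1 Introduction

Resampling makes variable selection by Lasso more reliable. Bolasso (Bach, 2008) and stability selection (Meinshausen and Bühlmann, 2010) both rank the variables by their probability of being selected from a resampled dataset, at the price of many fits. Following Malzahn and Opper (2003), Obuchi and Kabashima (2019) used the replica and cavity methods to replace these fits by a single iteration, AMPR. The approach has since been extended to correlated designs and generalized linear models (Takahashi and Kabashima, 2019, 2020). Resampled estimators have also been characterized in the limit of large random designs (Takahashi, 2023; Clarté et al., 2024; Koriyama et al., 2024).

Those asymptotic results do not describe the AMPR equations on a given dataset. The equations might have no solution. They might have several, in which case the selected variables would depend on the initialization and stability paths could jump. The iteration can also diverge: Obuchi and Kabashima tuned its damping factor by experiment and asked for a principled choice.

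More is known without resampling. For an arbitrary matrix, the fixed points of max-sum generalized AMP are critical points of the penalized loss (Rangan et al., 2016). Damping gives global convergence for quadratic costs, and local stability for smooth strictly convex costs when the variances are frozen (Rangan et al., 2019). Ma et al. (2020) proved local convergence of a variant of AMP for Lasso, and Vila et al. (2015) proposed adapting the damping to a cost function. In the max-sum setting, however, the variances are step sizes that do not affect the limiting estimate. In AMPR they are part of the answer and they determine the mean. They cannot be frozen, and there is no given objective to minimize.

The aim of this study is to find that objective. We show that AMPR solves a convex program, and we use this structure to settle existence, uniqueness and the choice of damping. To our knowledge, none of these has been established for AMPR on a fixed dataset. The conditions, stated as (A1)–(A3) below, restrict neither the dimensions nor the correlations between covariates.

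The construction builds on an existing idea. Convex programs over random variables were used to solve the few scalar equations of high-dimensional asymptotics by Montanari et al. (2019), Celentano et al. (2023) and Bellec and Koriyama (2023). They are modeled on the auxiliary problem of the Gaussian min-max theorem (Gordon, 1985; Thrampoulidis et al., 2018), which Akhtiamov et al. (2024) extended to block matrices and Malik and Hassibi (2026) related to AMP fixed points. For a system whose size grows with the matrix, Bao et al. (2023) proved uniqueness in the case of ridge regression with a variance profile. Here we attach one Gaussian variable to each entry of a deterministic design. No limit or comparison theorem is used.

The paper proceeds as follows. Section 2 fixes the setting. Section 3 constructs the program and proves that the fixed point exists and is unique (Theorem 4). Section 4 gives a globally convergent damping (Theorem 5) and determines the local stability of the original one (Theorems 7 and 9). Section 5 concludes.

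## 2 Formulation for AMPR on a fixed dataset

### 2.1 Setting and assumptions

Fix $X=(x_{\mu i})\in\mathbb R^{M\times N}$ and $y\in\mathbb R^M$, and put $s_{\mu i}=x_{\mu i}^2$. Greek subscripts denote datapoints and Latin subscripts denote covariates. AMPR approximates the marginal distributions of the minimizer of
$$\frac12\sum_\mu c_\mu\big(y_\mu-(X\beta)_\mu\big)^2+\sum_i\lambda_i|\beta_i|,$$
where the $c_\mu$ and $\lambda_i$ are independent copies of random variables $c$ and $\lambda$. The following conditions are in force throughout.

- **(A1)** $c\ge0$, $\mathbb Ec^3<\infty$, and $p_0=\mathrm{Prob}(c=0)\in(0,1)$.
- **(A2)** $\lambda$ takes values in an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. It may be constant.
- **(A3)** $y\ne0$, and the bipartite graph joining $\mu$ to $i$ when $x_{\mu i}\neq0$ is connected.

Conditions (A1) and (A2) cover the Poisson weights and the penalties used by Obuchi and Kabashima, as well as Bernoulli subsampling. If the graph is disconnected, the equations decouple and the results apply to each component that has an edge and a nonzero response.

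For a random variable $\xi$, write $\tilde\xi=\xi-\mathbb E\xi$ and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. The letters $g$, $z$ and $z_{\mu i}$ denote independent standard Gaussian variables, independent of the weights and penalties. For $\chi\ge0$, define
$$\varphi(\chi)=\frac{c}{1+c\chi},\qquad f_j(\chi)=\mathbb E\varphi(\chi)^j,\qquad \kappa=\frac{\mathbb Ec^3}{p_0\,\mathbb Ec\,\mathbb Ec^2}.$$
We will use the bounds
$$f_1\le\mathbb Ec,\quad 1-\chi f_1\ge p_0,\quad f_1^2\le(1-p_0)f_2,\quad f_3\le p_0\kappa f_1f_2,\quad f_2\le p_0\kappa f_1^2.\tag{1}$$
The first two are immediate, and the third is the Cauchy–Schwarz inequality. For the fourth, the logarithmic derivative of $f_3/(f_1f_2)$ is $f_2/f_1+2f_3/f_2-3f_4/f_3$. This is nonpositive by log-convexity of moments, so the ratio is largest at $\chi=0$. The fifth then follows from $f_2^2\le f_1f_3$.

### 2.2 The algorithm in terms of random variables

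The state of AMPR consists of means, susceptibilities and variances $\theta=(m_i,\chi_i,W_i)_i$, with $\chi_i,W_i\ge0$, together with a vector $a^-\in\mathbb R^M$ from the preceding step. Let $S_\lambda(x;A)=A^{-1}\mathrm{sgn}(x)(|x|-\lambda)_+$ and $\varphi_\mu=\varphi(\chi_\mu)$. One step computes
$$\chi_\mu=\sum_is_{\mu i}\chi_i,\qquad \omega_\mu=\Big(\sum_is_{\mu i}W_i\Big)^{1/2},\qquad \rho_\mu=y_\mu-(Xm)_\mu,\qquad r_\mu=\rho_\mu+\chi_\mu a^-_\mu,\tag{2a}$$
$$u_\mu=\varphi_\mu(r_\mu+\omega_\mu g),\qquad f_\mu=\mathbb E\varphi_\mu,\qquad a_\mu=\mathbb Eu_\mu,\qquad v_\mu=\|\tilde u_\mu\|,\tag{2b}$$
$$A_i=\sum_\mu s_{\mu i}f_\mu,\qquad B_i=(X^\top a)_i+A_im_i,\qquad \sigma_i=\Big(\sum_\mu s_{\mu i}v_\mu^2\Big)^{1/2},\tag{2c}$$
$$\beta_i^+=S_\lambda(B_i+\sigma_iz;A_i),\qquad m_i^+=\mathbb E\beta_i^+,\qquad \chi_i^+=\Pi_i/A_i,\qquad W_i^+=\|\tilde\beta_i^+\|^2,\tag{2d}$$
where $\Pi_i=\mathrm{Prob}(\beta_i^+\ne0)$ is the selection probability. Explicitly,
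$$v_\mu^2=f_2\omega_\mu^2+(f_2-f_1^2)r_\mu^2\ \ge\ p_0f_2\,(r_\mu^2+\omega_\mu^2),\tag{3}$$
with $f_1,f_2$ evaluated at $\chi_\mu$. Thus (2) is exactly the update of Obuchi and Kabashima, whose $\overline{\beta_i}$ and $C_i$ are our $m_i$ and $\sigma_i^2$. Their damped iteration, with factor $\gamma\in(0,1]$, is
$$(\theta,a^-)\mapsto\big((1-\gamma)\theta+\gamma\theta^+,\ a\big).\tag{4}$$
A *fixed point* is a state with $\theta^+=\theta$ and $a=a^-$.

Gaussian integration by parts gives two identities that are used repeatedly:
$$\mathbb E[gu_\mu]=f_\mu\omega_\mu,\qquad \mathbb E[z\beta_i^+]=\sigma_i\chi_i^+.\tag{5}$$

## 3 Handling the self-consistent equations

The convexity becomes visible in the variables $w_i=\sqrt{W_i}$ and $k_\mu=\chi_\mu v_\mu$. The latter is the standard deviation, over resamples, of the Onsager reaction term $\chi_\mu u_\mu$.

### 3.1 Effective loss of a datapoint

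For $q=(\rho,\omega,k)\in\mathbb R\times[0,\infty)^2$, define
$$\ell(q)=\inf\Big\{\tfrac12\,\mathbb E\big[c\,(\rho+\omega g-\eta)^2\big]:\ \mathbb E\eta=0,\ \|\eta\|\le k\Big\},\tag{6}$$
where $\eta$ ranges over functions of $(c,g)$. We call $e=\rho+\omega g-\eta$ the residual of $\eta$.

For $\chi\in[0,\infty)$, put $r=\rho/(1-\chi f_1(\chi))$ and define $u,f,a,v$ by (2b). This choice of $r$ gives $r=\rho+\chi a$. For $\chi=\infty$, put $u=f=a=v=0$. Finally, let
$$k_\infty=\big[(1-p_0)(\omega^2+\rho^2/p_0)\big]^{1/2}.$$

**Lemma 1.** *If $k<k_\infty$, the equation $\chi v=k$ has a unique solution $\chi(q)\in[0,\infty)$. Otherwise set $\chi(q)=\infty$. The infimum in (6) is attained, and $\ell$ is convex and continuously differentiable, with*
$$\nabla\ell(q)=(a,\ f\omega,\ -v)$$
*evaluated at $\chi(q)$. Both $\chi(q)$ and $\ell$ are smooth where $0<k<k_\infty$.*

*If $k<k_\infty$, then $\eta=\chi\tilde u$ is a minimizer, with residual $e=(r+\omega g)/(1+c\chi)$. For any $q'$ with minimizer $\eta'$ and residual $e'$,*
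$$\ell(q')-\ell(q)-\nabla\ell(q)\cdot(q'-q)=\big(k'v-\mathbb E[\eta'u]\big)+\tfrac12\mathbb E\big[c(e'-e)^2\big].\tag{7}$$

**Proof.** Let $(\rho,\omega)\neq0$ and $T=1/(1+c\chi)$. Then
$$(\chi v)^2=\omega^2\,\mathbb E(1-T)^2+\rho^2\Big(\frac{\mathbb ET^2}{(\mathbb ET)^2}-1\Big).$$
Both coefficients have a positive derivative for $\chi>0$. For the second, $T$ is not constant, and so
$$\chi\frac{d}{d\chi}\log\frac{\mathbb ET^2}{(\mathbb ET)^2}=2\Big(\frac{\mathbb ET^3}{\mathbb ET^2}-\frac{\mathbb ET^2}{\mathbb ET}\Big)>0.$$
Hence $\chi v$ increases strictly from $0$ to $k_\infty$. It follows that $\chi(q)$ is well defined, that it is smooth for $0<k<k_\infty$, and that it is continuous into $[0,\infty]$ for $q\ne0$. By (1), the vector $(a,f\omega,-v)$ is bounded by a constant times $f\,(|\rho|+\omega)$. It is therefore continuous everywhere, including at $q=0$.

Suppose that $k<k_\infty$. The variable $\eta=\chi\tilde u$ is feasible, its residual satisfies $ce=u$, and $\mathbb E[\eta u]=kv$. For any $\eta'$ feasible at $q'$,
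$$\tfrac12\mathbb E[ce'^2]-\tfrac12\mathbb E[ce^2]=a(\rho'-\rho)+f\omega(\omega'-\omega)+kv-\mathbb E[\eta'u]+\tfrac12\mathbb E[c(e'-e)^2].$$
Since $\mathbb E[\eta'u]\le k'v$, this shows that $\eta$ is a minimizer and that $(a,f\omega,-v)$ is a subgradient. It also gives (7).

If $k\ge k_\infty$, take for $\eta$ the centered version of $\mathbf 1_{c>0}(\rho/p_0+\omega g)$. Its norm is $k_\infty$ and its residual vanishes on $\{c>0\}$. Then $\ell(q)=0$, and $0$ is a subgradient.

A function with a continuous selection of subgradients at all points is convex and continuously differentiable. ∎

By (3), the conditions $v=0$, $f=0$ and $\chi(q)=\infty$ are equivalent.

### 3.2 A convex program and its relation to AMPR

Let $\mathcal D$ be the set of $\vartheta=(m,w,k,p)\in\mathbb R^N\times\mathbb R^N\times[0,\infty)^M\times\mathbb R$ for which there are square integrable functions $\beta_i$ of $(\lambda_i,z_{1i},\dots,z_{Mi})$ with
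$$\mathbb E\beta_i=m_i,\qquad \|\tilde\beta_i\|\le w_i,\qquad \sum_ix_{\mu i}\mathbb E[z_{\mu i}\beta_i]=k_\mu,\qquad \sum_i\mathbb E[\lambda_i|\beta_i|]\le p.\tag{8}$$
We say that $\beta$ *represents* $\vartheta$. The set $\mathcal D$ is a convex cone. The program is
$$\min_{\vartheta\in\mathcal D}\ \mathcal E(\vartheta),\qquad \mathcal E(\vartheta)=\sum_\mu\ell(q_\mu)+p,\qquad q_\mu=\Big(y_\mu-(Xm)_\mu,\ \big(\textstyle\sum_is_{\mu i}w_i^2\big)^{1/2},\ k_\mu\Big).\tag{9}$$
For non-random $\beta$, with $w$ and $p$ as small as possible, $\mathcal E$ is the Lasso objective with averaged weights and penalties.

The derivative $\partial_\omega\ell=f\omega$ is nonnegative and vanishes at $\omega=0$. Hence $\mathcal E$ is convex and continuously differentiable, with
$$\nabla\mathcal E=\big(-X^\top a,\ (A_iw_i)_i,\ -v,\ 1\big).\tag{10}$$
Here $f_\mu,a_\mu,v_\mu$ are evaluated at $\chi(q_\mu)$, and $A_i,B_i,\sigma_i$ are given by (2c).

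An AMPR step can be carried out in these variables. Put
$$F_i=\sum_\mu x_{\mu i}(a_\mu+v_\mu z_{\mu i}),\qquad \beta_i^+=S_{\lambda_i}(F_i+A_im_i;A_i).$$
This variable has the law given in (2d). If $A_i=0$, then $F_i=0$, and we set $\beta_i^+=0$ and $\chi_i^+=0$. Let $\vartheta^+\in\mathcal D$ be the point that $\beta^+$ represents with equality throughout (8). Integration by parts gives
$$w_i^+=\sqrt{W_i^+},\qquad k_\mu^+=v_\mu\sum_is_{\mu i}\chi_i^+,\qquad p^+=\sum_i\mathbb E[\lambda_i|\beta_i^+|].\tag{11}$$

**Lemma 2.** *The substitution $w_i=\sqrt{W_i}$, $k_\mu=\chi_\mu v_\mu$, $p=p^+$ is a bijection from the fixed points of AMPR to the solutions of $\vartheta^+=\vartheta$. At any such point, all of $v_\mu,\omega_\mu,\chi_\mu,\sigma_i,w_i,\chi_i$ are positive and finite, and $0<\Pi_i<1$.*

**Proof.** For either kind of solution, $v_\mu=0$ implies $\rho_\mu=\omega_\mu=a_\mu=0$. At a fixed point of AMPR this follows from (3) and $\rho_\mu=(1-\chi_\mu f_\mu)r_\mu$. If $\vartheta^+=\vartheta$, then $v_\mu=0$ gives $k_\mu\ge k_\infty$, while (11) gives $k_\mu=0$, so that $k_\infty=0$.

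Suppose that some $v_\mu$ vanishes. Then $w_i=0$ for each neighbor $i$ of $\mu$. This forces $\sigma_i=0$, so $v$ vanishes at each neighbor of $i$. By connectivity, $v$, $\rho$, $a$ and $\sigma$ vanish identically. Then $B_i=A_im_i$, and soft thresholding strictly shrinks any nonzero $m_i$. Hence $m=0$ and $y=\rho+Xm=0$, contrary to (A3). All $v_\mu$ are thus positive, and the other positivity claims follow.

With $v_\mu>0$, the equation $k_\mu^+=k_\mu$ is equivalent to $\chi(q_\mu)=\sum_is_{\mu i}\chi_i^+$. The equation $a=a^-$ is equivalent to the choice of $r$ in Section 3.1. The remaining equations of the two systems coincide. ∎

The next identity shows that $\vartheta^+-\vartheta$ is a descent direction. Define $\pi_i=F_i-A_i(\beta_i^+-m_i)$. By the definition of soft thresholding,
$$|\pi_i|\le\lambda_i,\qquad \pi_i\beta_i^+=\lambda_i|\beta_i^+|.$$
Let $\beta'$ represent $\vartheta'\in\mathcal D$. By (10),
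$$\nabla\mathcal E(\vartheta)\cdot(\vartheta'-\vartheta^+)=p'-p^+-\sum_i\mathbb E[F_i(\beta_i'-\beta_i^+)]+\sum_iA_iw_i(w_i'-w_i^+).$$
Substituting $F_i=\pi_i+A_i(\beta_i^+-m_i)$ yields
$$\begin{aligned}\nabla\mathcal E(\vartheta)\cdot(\vartheta'-\vartheta^+)={}&\Big(p'-\sum_i\mathbb E[\pi_i\beta_i']\Big)+\sum_iA_i\Big(w_i^+w_i'-\mathbb E[\tilde\beta_i^+\tilde\beta_i']\Big)\\&+\sum_iA_i\Big[(m_i-m_i^+)(m_i'-m_i^+)+(w_i-w_i^+)(w_i'-w_i^+)\Big].\end{aligned}\tag{12}$$
The two terms on the first line of the right-hand side are nonnegative.

Now let $\vartheta'=\vartheta\in\mathcal D$ be represented by $\beta$. Since $\|\tilde\beta_i-\tilde\beta_i^+\|^2\le(w_i-w_i^+)^2+2(w_iw_i^+-\mathbb E[\tilde\beta_i\tilde\beta_i^+])$, we obtain
$$G(\vartheta)\equiv\nabla\mathcal E(\vartheta)\cdot(\vartheta-\vartheta^+)\ \ge\ \sum_i\mathbb E\big[\lambda_i|\beta_i|-\pi_i\beta_i\big]+\frac12\sum_iA_i\Big[\|\beta_i-\beta_i^+\|^2+(w_i-w_i^+)^2\Big].\tag{13}$$

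### 3.3 Existence and uniqueness

Fix $c_0>0$ such that $p_1=\mathrm{Prob}(c\ge c_0)>0$.

**Lemma 3.** *Every sublevel set $\{\vartheta\in\mathcal D:\mathcal E(\vartheta)\le E_0\}$ is compact.*

**Proof.** On such a set $0\le p\le E_0$, so $\mathbb E|\beta_i|$ and $m_i$ are bounded. The residual of a minimizer in (6) satisfies
$$p_1\omega_\mu-k_\mu\le\mathbb E[\mathbf 1_{c\ge c_0}\,g\,e_\mu]\le\sqrt{2E_0/c_0}.$$
Every covariate has a neighbor, so $\max_iw_i\le L(1+\max_\mu k_\mu)$ for a constant $L$.

For any $H>0$, the variable $z\mathbf 1_{|z|>H}$ is centered. Hence
$$|\mathbb E[z_{\mu i}\beta_i]|\le H\,\mathbb E|\beta_i|+\|z\mathbf 1_{|z|>H}\|\,w_i.$$
Taking $H$ large gives $\max_\mu k_\mu\le L'+\max_iw_i/(2L)$ for a constant $L'$. Thus $w$ and $k$ are bounded.

The representing variables are then bounded in $L^2$, and the constraints (8) are preserved under weak limits. The set is therefore closed. ∎

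**Theorem 4.** *Under (A1)–(A3), AMPR has exactly one fixed point. It corresponds to the unique minimizer $\vartheta^*$ of (9). On each sublevel set there is a constant $L$ such that*
$$\|\vartheta-\vartheta^*\|^2\le L\big(\mathcal E(\vartheta)-\mathcal E(\vartheta^*)\big).\tag{14}$$

**Proof.** *Existence.* Lemma 3 provides a minimizer $\vartheta$, represented by some $\beta$. As $\mathcal E$ is nondecreasing in $w$ and $p$, we may assume equality throughout (8). Optimality gives $G(\vartheta)\le0$, so every term on the right of (13) vanishes. If $A_i>0$, this gives $\beta_i=\beta_i^+$. If $A_i=0$, then $\pi_i=0$, and hence $\beta_i=0=\beta_i^+$. Thus $\vartheta=\vartheta^+$, and Lemma 2 supplies a fixed point.

*Uniqueness.* Let $\vartheta^*$ be any solution of $\vartheta^+=\vartheta$, and mark its associated quantities by stars. It suffices to prove (14) for this point. Take $\vartheta\in\mathcal D$ represented by $\beta$, with minimizers $\eta_\mu$ and residuals $e_\mu$ in (6). Put $\epsilon=\mathcal E(\vartheta)-\mathcal E(\vartheta^*)$. Combining (7) and (12), both based at $\vartheta^*$, gives
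$$\begin{aligned}\epsilon={}&\Big(p-\sum_i\mathbb E[\pi_i^*\beta_i]\Big)+\sum_iA_i^*\Big(w_iw_i^*-\mathbb E[\tilde\beta_i\tilde\beta_i^*]\Big)+\sum_\mu f_\mu^*\Big(\omega_\mu\omega_\mu^*-\sum_is_{\mu i}w_iw_i^*\Big)\\&+\sum_\mu\Big(k_\mu v_\mu^*-\mathbb E[\eta_\mu u_\mu^*]\Big)+\frac12\sum_\mu\mathbb E\big[c(e_\mu-e_\mu^*)^2\big].\end{aligned}\tag{15}$$
Every summand in these five terms is nonnegative, so each is at most $\epsilon$.

Below, $\simeq$ means equality up to $O(\sqrt\epsilon)$ in norm, uniformly on the sublevel set. We use the following fact about a real Hilbert space: for $\alpha\ge0$,
$$\|\xi\|\le\alpha\|\xi^*\|\quad\Longrightarrow\quad\|\xi-\alpha\xi^*\|^2\le2\alpha\big(\alpha\|\xi^*\|^2-\langle\xi,\xi^*\rangle\big).\tag{16}$$

Apply (16) to the vectors $(x_{\mu i}w_i)_i$ and $(x_{\mu i}w_i^*)_i$. The third term of (15) gives $w_i/w_i^*\simeq\omega_\mu/\omega_\mu^*$ along every edge. By connectivity, all these ratios are $\simeq\alpha$ for one bounded number $\alpha$. The second term and (16) then give $\tilde\beta_i\simeq\alpha\tilde\beta_i^*$.

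The event $\Omega_i=\{|F_i^*+A_i^*m_i^*|\le\lambda_-/2\}$ has positive probability. On it, $\beta_i^*=0$ and $|\pi_i^*|\le\lambda_-/2$, so the first term gives $\mathbb E[|\beta_i|\mathbf 1_{\Omega_i}]\le2\epsilon/\lambda_-$. On the same event,
$$m_i-\alpha m_i^*=\beta_i-(\tilde\beta_i-\alpha\tilde\beta_i^*).$$
Averaging over $\Omega_i$ shows that $m_i\simeq\alpha m_i^*$. Hence $\beta\simeq\alpha\beta^*$, and $k\simeq\alpha k^*$ by (8).

Since $\eta_\mu^*=\chi_\mu^*\tilde u_\mu^*$ has norm $k_\mu^*$, the fourth term and (16) give $\eta_\mu\simeq\alpha\eta_\mu^*$. Therefore
$$e_\mu-e_\mu^*\simeq(\alpha-1)(e_\mu^*-y_\mu).$$
By the fifth term, the left side is $\simeq0$ on $\{c\ge c_0\}$. The variable $e_\mu^*-y_\mu$ has positive norm on that event, because $\omega_\mu^*>0$. Thus $\alpha\simeq1$ and $(m,w,k)\simeq(m^*,w^*,k^*)$. Finally, $p\simeq p^*$ by (9). ∎

## 4 Damping and convergence

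### 4.1 A globally convergent damping

Inequality (13) suggests damping $(m,w,k)$ in place of $(m,\chi,W)$. The resulting iteration is as follows.

1. Solve the monotone scalar equations for $\chi(q_\mu)$, and compute $f_\mu,a_\mu,v_\mu$.
2. Compute $\vartheta^+$ from (2c), (2d) and (11), and compute $G(\vartheta)$ using (10).
3. Replace $\vartheta$ by $(1-\gamma)\vartheta+\gamma\vartheta^+$, where $\gamma$ is the largest of $1,\frac12,\frac14,\dots$ that lowers $\mathcal E$ by at least $\gamma G(\vartheta)/2$.

One may start at $0$, or at the point $\vartheta^+$ computed from any $m$ and any nonnegative $w,k$. The objective is explicit, since Lemma 1 gives $\ell=\frac12(f_1-\chi f_2)(r^2+\omega^2)$ at $\chi=\chi(q)<\infty$, and $\ell=0$ otherwise. Each trial value of $\gamma$ requires at most $O(NM)$ operations and $M$ scalar equations. The scheme is a partial linearization method in the spirit of Mine and Fukushima (1981).

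**Theorem 5.** *Under (A1)–(A3), for every starting point in $\mathcal D$, the iterates converge geometrically to $\vartheta^*$. The quantities $A_i,B_i,\sigma_i,\Pi_i$ converge geometrically to their values at the fixed point of AMPR. The constants may depend on the problem and on the starting point.*

**Proof.** The iterates remain in one sublevel set. Let $L$ denote constants valid on that set, and put $\epsilon=\mathcal E(\vartheta)-\mathcal E(\vartheta^*)$.

We first compare $\epsilon$ with $G$. Take $\vartheta'=\vartheta^*$ in (12) and discard nonnegative terms:
$$\nabla\mathcal E(\vartheta)\cdot(\vartheta^*-\vartheta^+)\ge\sum_iA_i\big[(m_i-m_i^+)(m_i^*-m_i)+(w_i-w_i^+)(w_i^*-w_i)\big]\ge-L\sqrt{G\epsilon}.$$
The last step uses (13), (14) and the boundedness of $A_i$. Convexity gives $\epsilon\le\nabla\mathcal E(\vartheta)\cdot(\vartheta-\vartheta^*)\le G+L\sqrt{G\epsilon}$, and so
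$$\epsilon\le LG.\tag{17}$$
In particular $G>0$ away from $\vartheta^*$, and the line search terminates.

Next, $\vartheta^+$ is bounded even when some $A_i$ is small. Indeed, (1) gives $\|u_\mu\|\le Lf_\mu$. Hence $\|F_i\|\le L\sum_\mu|x_{\mu i}|f_\mu\le LA_i$ and $\|\beta_i^+\|\le|m_i|+L$.

The gradient $\nabla\mathcal E$ is uniformly continuous on bounded sets. For each $\delta>0$, the accepted $\gamma$ is therefore bounded below whenever $G\ge\delta$. Since $\mathcal E\ge0$, such steps occur only finitely often. Thus $G\to0$, and $\vartheta\to\vartheta^*$ by (17) and (14).

Near $\vartheta^*$ the $A_i$ are bounded below, so (8) and (13) give
$$\|(m,w,k)-(m^+,w^+,k^+)\|^2\le LG.$$
There $\mathcal E$ is smooth, and it is linear in $p$. Consequently
$$\mathcal E\big((1-\gamma)\vartheta+\gamma\vartheta^+\big)\le\mathcal E(\vartheta)-\gamma G+L\gamma^2G.$$
The accepted $\gamma$ is thus eventually bounded below, and by (17) each step then reduces $\epsilon$ by a fixed factor. The conclusions follow from (14) and the smoothness of $A_i,B_i,\sigma_i,\Pi_i$ near $\vartheta^*$. ∎

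### 4.2 Linearization of the original damping

We return to the iteration (4). From now on, all quantities are evaluated at the fixed point and stars are omitted. By Lemma 2, the map (4) is real-analytic near that point. Let $J_\gamma$ be its Jacobian, a matrix of size $3N+M$.

Call a pair $(\zeta,\psi)$ of nonzero complex numbers *characteristic* if some nonzero perturbation $(\delta\theta,\delta a^-)$ produces
$$\delta a=\zeta\,\delta a^-,\qquad \delta\theta^+=\psi\,\delta\theta$$
in the linearization of (2). If $\zeta-1=\gamma(\psi-1)$, the pair is characteristic exactly when $\zeta$ is an eigenvalue of $J_\gamma$. Under this relation, $|\zeta|\ge1$ implies $|\psi|\ge1$.

We describe such a perturbation by the random variables $U_\mu=\delta u_\mu$ and $b_i=\delta\beta_i^+/\psi$. Differentiating the moments in (2) and the identities (5) gives
$$\begin{gathered}\delta m_i=\mathbb Eb_i,\qquad \delta W_i=2\mathbb E[\tilde\beta_ib_i],\qquad \delta a_\mu^-=\zeta^{-1}\mathbb EU_\mu,\\ \delta\omega_\mu=\frac1{\omega_\mu}\sum_is_{\mu i}\mathbb E[\tilde\beta_ib_i],\qquad \delta\sigma_i=\frac1{\sigma_i}\sum_\mu s_{\mu i}\mathbb E[\tilde u_\mu U_\mu],\\ \omega_\mu\delta f_\mu=\mathbb E[gU_\mu]-f_\mu\delta\omega_\mu,\qquad \sigma_i\delta\chi_i=\mathbb E[zb_i]-\psi^{-1}\chi_i\delta\sigma_i.\end{gathered}\tag{18}$$
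Differentiation under the expectation is allowed because $u_\mu$ and $\beta_i^+$ are almost surely differentiable in their parameters, with square integrable local Lipschitz constants. Differentiating these two variables themselves gives
$$U_\mu=\varphi_\mu\big[-(X\mathbb Eb)_\mu+\zeta^{-1}\chi_\mu\mathbb EU_\mu+g\,\delta\omega_\mu-\tilde u_\mu\,\delta\chi_\mu\big],\tag{19a}$$
$$\psi A_ib_i=\mathbf 1_{\beta_i\ne0}\big[(X^\top\mathbb EU)_i+A_i\mathbb Eb_i+z\,\delta\sigma_i-\tilde\beta_i\,\delta A_i\big],\tag{19b}$$
where $\delta\chi_\mu=\sum_is_{\mu i}\delta\chi_i$ and $\delta A_i=\sum_\mu s_{\mu i}\delta f_\mu$. The unknowns thus lie in the finite-dimensional spaces
$$U_\mu\in\varphi_\mu\,\mathrm{span}(1,g,\tilde u_\mu),\qquad b_i\in\mathbf 1_{\beta_i\neq0}\,\mathrm{span}(1,z,\tilde\beta_i).\tag{20}$$

Conversely, given a solution $(U,b)$ of (19), define a perturbation by (18). Then (19a) says that the induced $\delta u$ is $U$, and (19b) says that the induced $\delta\beta^+$ is $\psi b$. Hence a pair is characteristic exactly when (18)–(19) have a solution $(U,b)\ne0$.

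Regard $\delta\omega$ as a linear function of $b$ and $\delta\sigma$ as a linear function of $U$, as in (18). On the spaces (20), with the convention $0/0=0$, define
$$R=\sum_\mu\mathbb E\frac{|U_\mu|^2}{\varphi_\mu},\qquad R_a=\sum_\mu\chi_\mu|\mathbb EU_\mu|^2,\qquad R_\sigma=\sum_i\chi_i|\delta\sigma_i|^2,$$
$$P=\sum_iA_i\|b_i\|^2,\qquad P_0=\sum_iA_i|\mathbb Eb_i|^2+\sum_\mu f_\mu|\delta\omega_\mu|^2,$$
$$K=\overline{\mathbb EU}^{\,\top}X\,\mathbb Eb-\sum_\mu\overline{\mathbb E[gU_\mu]}\,\delta\omega_\mu+\sum_i\overline{\delta\sigma_i}\,\mathbb E[zb_i].\tag{21}$$
Bars denote complex conjugation. The Cauchy–Schwarz inequality gives
$$|\delta\omega_\mu|^2\le\sum_is_{\mu i}\|\tilde b_i\|^2,\qquad |\delta\sigma_i|^2\le\sum_\mu s_{\mu i}\frac{|\mathbb E[\tilde u_\mu U_\mu]|^2}{v_\mu^2}\le\sum_\mu s_{\mu i}\|\tilde U_\mu\|^2.\tag{22}$$
Since $1/\varphi_\mu=\chi_\mu+1/c$, it follows that
$$P-P_0\ge0,\qquad R-R_a-R_\sigma\ge\sum_\mu\mathbb E\frac{|U_\mu|^2}{c}.\tag{23}$$

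Multiply (19a) by $\overline{U_\mu}/\varphi_\mu$ and (19b) by $\overline{b_i}$, take expectations, and sum. By (18), the terms containing $\delta\chi_\mu$ and $\delta A_i$ are
$$\sum_\mu\overline{\mathbb E[\tilde u_\mu U_\mu]}\,\delta\chi_\mu=\sum_i\overline{\delta\sigma_i}\,\mathbb E[zb_i]-\psi^{-1}R_\sigma,$$
$$\sum_i\overline{\mathbb E[\tilde\beta_ib_i]}\,\delta A_i=\sum_\mu\overline{\delta\omega_\mu}\,\mathbb E[gU_\mu]-\sum_\mu f_\mu|\delta\omega_\mu|^2.$$
The same form $K$ therefore appears in both sums:
$$R-\zeta^{-1}R_a-\psi^{-1}R_\sigma=-K,\qquad \psi P-P_0=\overline K.\tag{24}$$

**Lemma 6.** *For a characteristic pair with $|\psi|\ge1$, every nonzero solution has $U\neq0$ and satisfies*
$$(\overline\psi-1)P+(1-\zeta^{-1})R_a+(1-\psi^{-1})R_\sigma+\Delta=0,\tag{25}$$
*where $\Delta=(P-P_0)+(R-R_a-R_\sigma)>0$.*

**Proof.** Eliminating $K$ from (24) gives (25). By (23), it remains to exclude $U=0$.

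In that case $b\ne0$ and $\psi P=P_0$, so $P=P_0$. Equality then holds in the first bound of (22) for every $\mu$. By connectivity, $\tilde b_i=\alpha\tilde\beta_i$ for a single $\alpha\in\mathbb C$. Both $b_i$ and $\beta_i$ vanish on the event $\{\beta_i=0\}$, which has positive probability, so $b_i=\alpha\beta_i$.

Now (5) and (18) give $\delta\omega_\mu=\alpha\omega_\mu$ and $\delta\chi_\mu=\alpha\chi_\mu$. Equation (19a) becomes $0=\alpha\varphi_\mu(e_\mu-y_\mu)$. Since $\omega_\mu>0$, this forces $\alpha=0$, contradicting $b\ne0$. ∎

The identity (25) confines the spectrum. The conclusion resembles the bound on the non-real poles of graph zeta functions (Kotani and Sunada, 2000).

**Theorem 7.** *Under (A1)–(A3), for every $\gamma\in(0,1]$, each eigenvalue of $J_\gamma$ lies either in the open unit disc or on the half-line $(-\infty,-1]$.*

**Proof.** Let $\zeta$ be an eigenvalue with $|\zeta|\ge1$. If $\zeta\ge1$ is real, then $\psi\ge1$ and the left side of (25) is positive, which is impossible.

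If $\zeta$ is not real, take the imaginary part of (25) and use $\mathrm{Im}\,\zeta=\gamma\,\mathrm{Im}\,\psi$. This gives
$$P=\gamma|\zeta|^{-2}R_a+|\psi|^{-2}R_\sigma.$$
Substituting back into (25), with $\gamma(\overline\psi-1)=\overline\zeta-1$, yields
$$(1-|\zeta|^{-2})R_a+(1-|\psi|^{-2})R_\sigma+\Delta=0.$$
This is again impossible. ∎

In particular, $1$ is never an eigenvalue. The analytic implicit function theorem and Theorem 4 give the following.

**Corollary 8.** *Under (A1)–(A3), replace $\lambda$ by $t\lambda$. The fixed point of AMPR, and hence each stability path $t\mapsto\Pi_i$, is real-analytic on $(0,\infty)$.*

### 4.3 The critical damping factor

By Theorem 7, the only linear instability is one that alternates in sign. To locate its onset, define at the fixed point
$$\Lambda=\left\|\left(\sqrt{\frac{f_\mu}{1+f_\mu\chi_\mu}}\;x_{\mu i}\sqrt{\chi_i}\right)_{\mu,i}\right\|_{\rm op}^2,\qquad h=\max_\mu\sum_i\frac{f_\mu s_{\mu i}}{A_i}.$$
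The sums in the definition of $h$ have average $N/M$ over $\mu$.

**Theorem 9.** *Under (A1)–(A3), there is a number $\gamma_c\in(0,1]$ with the following properties.*

1. *If $0<\gamma<\gamma_c$, then $J_\gamma$ has spectral radius less than one. Thus (4) converges geometrically from a neighborhood of the fixed point.*
2. *If $\gamma_c<\gamma\le1$, then $J_\gamma$ has a real eigenvalue less than $-1$, and the fixed point is unstable.*
3. *The critical factor satisfies*
$$\left|\sqrt{2/\gamma_c-1}-\sqrt\Lambda\right|\le1+\sqrt{\kappa h},\qquad \gamma_c\ge\frac{2}{1+(2+\sqrt\kappa)^2N}.\tag{26}$$

**Proof.** For $d,n\ge1$, define
$$\Theta(d,n)=\max\frac{K^2}{(R+R_a/d+R_\sigma/n)(nP+P_0)},$$
where the maximum is over real $U\ne0$ and $b\ne0$ in (20). This function is continuous and nondecreasing in $d$, and it is $O(1/n)$ uniformly in $d$.

If $(-d,-n)$ is characteristic, then (24) and Lemma 6 show that both factors in the denominator equal $-K>0$ at a real solution. Hence $\Theta(d,n)\ge1$.

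Conversely, suppose that $\Theta(d,n)=1$. Then the quadratic form
$$(R+R_a/d+R_\sigma/n)+(nP+P_0)+2K$$
is positive semidefinite. It vanishes at a maximizer, once the relative scale and sign of $U$ and $b$ are chosen suitably, so its gradient vanishes there. By the computation leading to (24), the gradient equations are (19) tested against all elements of the spaces (20). Both sides of (19) lie in those spaces, so (19) holds and $(-d,-n)$ is characteristic.

Let $n_*$ be the largest $n\ge1$ with $\Theta(1,n)\ge1$, and put $n_*=1$ if there is none. Then $\Theta(1,n_*)\le1$, with equality if $n_*>1$. Define $\gamma_c=2/(1+n_*)$. An eigenvalue $-d$ of $J_\gamma$ corresponds to $d+1=\gamma(n+1)$.

*Part 1.* For very small $\gamma$, any $d\ge1$ corresponds to a large $n$, where $\Theta<1$. By Theorem 7, the spectral radius is then less than one. It is continuous in $\gamma$, and it can equal one only if $-1$ is an eigenvalue. For $\gamma<\gamma_c$, this would require $\Theta(1,n)\ge1$ at $n=2/\gamma-1>n_*$, which is impossible.

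*Part 2.* Follow the line $d=\gamma(n+1)-1$ for $n\ge n_*$, on which $d>1$. At its start, $\Theta(d,n_*)\ge\Theta(1,n_*)=1$, and $\Theta\to0$ along it. Hence $\Theta=1$ at some point, which gives the eigenvalue $-d$.

*Part 3.* We bound the three terms of $K$ in (21). Let $R_\mu$ be the $\mu$-th summand of $R$. The Cauchy–Schwarz inequality gives
$$(\mathbb EU_\mu)^2\le f_\mu R_\mu,\qquad (\mathbb Eb_i)^2\le\chi_iA_i\|b_i\|^2,\qquad (\mathbb E[gU_\mu])^2\le f_\mu R_\mu.$$
In absolute value, the first term of $K$ is thus at most $\sqrt{\Lambda(R+R_a)P}$, and the second is at most $\sqrt{RP}$.

For the third term, (1) and (3) give
$$\mathbb E[\varphi_\mu\tilde u_\mu^2]=(f_3-2f_1f_2+f_1^3)r_\mu^2+f_3\omega_\mu^2\le f_3(r_\mu^2+\omega_\mu^2)\le\kappa f_\mu v_\mu^2.$$
Hence $(\mathbb E[\tilde u_\mu U_\mu])^2\le\kappa f_\mu v_\mu^2R_\mu$, and (22) gives $\sum_i(\delta\sigma_i)^2/A_i\le\kappa hR$. The third term is therefore at most $\sqrt{\kappa hRP}$ in absolute value.

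The bound on the first term is attained with $U_\mu\propto\varphi_\mu$ and $b_i\propto\mathbf 1_{\beta_i\neq0}$, with coefficients taken from the top singular vectors in the definition of $\Lambda$. For this choice the second term vanishes. Using $R_\sigma\le R$ and $P_0\le P$, we obtain
$$\frac{\sqrt\Lambda-\sqrt{\kappa h}}{\sqrt n+1/\sqrt n}\le\sqrt{\Theta(1,n)}\le\frac{\sqrt\Lambda+1+\sqrt{\kappa h}}{\sqrt n}.$$
At $n=n_*$, the left inequality gives $\sqrt{n_*}\ge\sqrt\Lambda-1-\sqrt{\kappa h}$. The right inequality gives $\sqrt{n_*}\le\sqrt\Lambda+1+\sqrt{\kappa h}$ if $n_*>1$, and this bound is trivial if $n_*=1$. This proves the first estimate in (26).

Finally, the Frobenius norm gives $\Lambda\le\sum_iA_i\chi_i=\sum_i\Pi_i\le N$. Since also $h\le N$, the second estimate follows. ∎

### 4.4 Application to correlated covariates

For Poisson weights of mean $\tau$,
$$\kappa=\exp(\tau)\,\frac{\tau^2+3\tau+1}{\tau(\tau+1)}.$$
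This is less than $7$ both for Bolasso ($\tau=1$) and for stability selection ($\tau=1/2$). By (26), any $\gamma\le1/(12N)$ is then locally stable on every dataset satisfying (A3), at every penalty level.

The order $1/N$ cannot be improved. Let $M=N$ be even, $x_{\mu i}=N^{-1/2}$ and $y_\mu=(-1)^\mu$. By uniqueness, the fixed point inherits the symmetries of the data, so all covariates behave alike and $m=0$. The remaining equations do not involve $N$. Hence $\Pi_i=\Pi$ for a number $\Pi\in(0,1)$ independent of $N$. Here $f_\mu\chi_\mu=\Pi$, $h=1$ and $\Lambda=N\Pi/(1+\Pi)$, and (26) gives
$$N\gamma_c\to\frac{2(1+\Pi)}{\Pi}\qquad(N\to\infty).$$

In general, (26) shows that $\gamma_c\sim2/\Lambda$ whenever $\Lambda/(1+\kappa h)\to\infty$. To interpret $\Lambda$, consider the weighted overlap between covariates,
$$O_{ij}=\frac{\sum_\mu f_\mu x_{\mu i}x_{\mu j}}{\sqrt{A_iA_j}}.$$
Because $0<f_\mu\chi_\mu<1$, the largest eigenvalue of the matrix $(\sqrt{\Pi_i\Pi_j}\,O_{ij})$ lies between $\Lambda$ and $2\Lambda$. Testing with the vector $(\sqrt{\Pi_i})_i$ gives
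$$\Lambda\ge\frac12\cdot\frac{\sum_{i,j}\Pi_i\Pi_jO_{ij}}{(\sum_i\Pi_i)^2}\cdot\sum_i\Pi_i.$$
The right side is half the mean overlap of the selected covariates, multiplied by their expected number. This accords with the experiments of Obuchi and Kabashima, in which stronger correlations and smaller penalties both called for a smaller $\gamma$.

## 5 Conclusion

Under (A1)–(A3), the AMPR equations are the optimality conditions of a convex program at any finite size. Their solution is unique and depends analytically on the penalty level. A change of the damped variables makes the iteration globally convergent, and the original damping has a single local stability threshold, estimated by (26).

These results identify what AMPR computes. They do not assert that its output is close to that of direct resampling, and the two are known to differ for strongly correlated covariates. The result for the original damping is local, and we do not know whether that iteration converges globally for sufficiently small $\gamma$. The rate in Theorem 5 is not claimed to be uniform in the dimensions, and the practical speed of the new iteration has not been tested. A natural next question is whether the replicated vector AMP of Takahashi and Kabashima, which accounts for correlations, also solves a convex program.

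## References

D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, and B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv preprint, 2024.

F. Bach. Bolasso: model consistent Lasso estimation through the bootstrap. *ICML*, 2008.

Z. Bao, Q. Han, and X. Xu. A leave-one-out approach to approximate message passing. arXiv:2312.05911, 2023.

P. C. Bellec and T. Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254, 2023.

M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics*, 2023. arXiv:2007.13716.

L. Clarté, A. Vandenbroucque, G. Dalle, B. Loureiro, F. Krzakala, and L. Zdeborová. Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622, 2024.

Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289, 1985.

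T. Koriyama, P. Patil, J.-H. Du, K. Tan, and P. C. Bellec. Precise asymptotics of bagging regularized M-estimators. arXiv preprint, 2024.

M. Kotani and T. Sunada. Zeta functions of finite graphs. *Journal of Mathematical Sciences, the University of Tokyo*, 7:7–25, 2000.

Y. Ma, M. Kang, J. W. Silverstein, and D. Baron. Local convergence of an AMP variant to the LASSO solution in finite dimensions. arXiv:2007.09299, 2020.

V. Malik and B. Hassibi. Deriving approximate message passing from the convex Gaussian min-max theorem. arXiv:2606.27769, 2026.

D. Malzahn and M. Opper. An approximate analytical approach to resampling averages. *Journal of Machine Learning Research*, 4:1151–1173, 2003.

N. Meinshausen and P. Bühlmann. Stability selection. *Journal of the Royal Statistical Society B*, 72:417–473, 2010.

H. Mine and M. Fukushima. A minimization method for the sum of a convex function and a continuously differentiable function. *Journal of Optimization Theory and Applications*, 33:9–23, 1981.

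A. Montanari, F. Ruan, Y. Sohn, and J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544, 2019.

T. Obuchi and Y. Kabashima. Semi-analytic resampling in Lasso. *Journal of Machine Learning Research*, 20, 2019. arXiv:1802.10254.

S. Rangan, P. Schniter, E. Riegler, A. K. Fletcher, and V. Cevher. Fixed points of generalized approximate message passing with arbitrary matrices. *IEEE Transactions on Information Theory*, 62, 2016.

S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar. On the convergence of approximate message passing with arbitrary matrices. *IEEE Transactions on Information Theory*, 65, 2019. arXiv:1402.3210.

T. Takahashi. Role of bootstrap averaging in generalized approximate message passing. arXiv:2302.00891, 2023.

T. Takahashi and Y. Kabashima. Replicated vector approximate message passing for resampling problem. arXiv:1905.09545, 2019.

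T. Takahashi and Y. Kabashima. Semi-analytic approximate stability selection for correlated data in generalized linear models. arXiv:2003.08670, 2020.

C. Thrampoulidis, E. Abbasi, and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory*, 64:5592–5628, 2018.

J. Vila, P. Schniter, S. Rangan, F. Krzakala, and L. Zdeborová. Adaptive damping and mean removal for the generalized approximate message passing algorithm. *ICASSP*, 2015. arXiv:1412.2005.
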